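\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\done}{\hfill$\square$}

\title{Characterizing the Naive Bayes by its discriminative use}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Naive Bayes posterior can be computed from the prior $p(x)$ and the
single-observation posteriors $p(x|y_t)$ alone, because the laws $p(y_t)$
cancel. We ask which other classifiers can do without these laws. Call a
classifier \emph{law-free} if, whatever the laws $p(y_t)$ are, some dependence
between the observations makes it the exact posterior. We show that the Naive
Bayes is the only law-free classifier for sequences of various lengths, as soon
as each observation can come close to revealing the label. We assume no
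independence, symmetry, or continuity. The same result characterizes the
Entropic Forward-Backward algorithm. For a single length $T$ and $N$ labels,
there is a threshold near $T=\log_2N$: the Naive Bayes formula is the only
differentiable law-free rule if $N\ge 2^{T-1}$, and there are others if
$NT\le 2^T-2$. Finally, for arbitrary features that may be missing, we find all
nondegenerate law-free classifiers and determine exactly when the Naive Bayes is
the only one.
\end{abstract}

\section{Introduction}

Let $x$ be a label with $N\ge2$ values and prior $\pi$, and let
$y_{1:T}=(y_1,\dots,y_T)$ be observations. Write
$L^{(t)}_{y_t}(i)=p(x=i|y_t)$. Azeraf, Monfrini, and Pieczynski \cite{source}
observe that the posterior of the Naive Bayes is
\begin{equation}
p(x=i|y_{1:T})=
\frac{\pi(i)^{1-T}\prod_{t}L^{(t)}_{y_t}(i)}
     {\sum_j\pi(j)^{1-T}\prod_{t}L^{(t)}_{y_t}(j)}.
\label{nb}
\end{equation}
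The laws $p(y_t)$ appear in the derivation and then cancel, so this generative
model is also a discriminative classifier. They propose to use it on texts of
various lengths, with a neural network for $L^{(t)}$, and they recover the
Logistic Regression when each $L^{(t)}$ is logistic. The same cancellation gives
the Entropic Forward-Backward algorithm for the Hidden Markov Model (HMM)
\cite{efb}, and it was later extended to other models \cite{deriving}.

These works start from a model and remove the observations' law. We take the
opposite direction. Given $\pi$ and the $L^{(t)}$, which classifiers are
compatible with every possible choice of the laws $p(y_t)$? We ask only that,
for each choice, there be \emph{some} joint law under which the classifier and
the $L^{(t)}$ are exact posteriors. This joint law may have any dependence
structure, and may change arbitrarily with the $p(y_t)$. A classifier that fails
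this test makes a hidden assumption on the $p(y_t)$, even if they are absent
from its formula.

The closest earlier work concerns the pooling of expert opinions, where
\eqref{nb} is classical \cite{bordley}. Genest and Schervish \cite{gs}
introduced the idea of requiring consistency with all laws of the opinions that
have given means. Their experts need not report posteriors. They obtain linear
formulas, and reach a product formula by assuming conditional independence.
Dawid, DeGroot, and Mortera \cite{ddm} consider experts who do report
posteriors, and study the joint laws compatible with a given formula. Our notion
of compatibility is theirs. Other characterizations of multiplicative formulas
postulate that pooling commutes with Bayesian updating \cite{genest,dietrich}. A
recent account \cite{tammet} still justifies \eqref{nb} by conditional
independence. To our knowledge, neither \eqref{nb} nor conditional independence
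has been derived from compatibility alone.

Our contributions are the following.
\begin{enumerate}
\item For sequences of various lengths, and observations that can nearly reveal
the label, only the Naive Bayes passes the test (Proposition 1).
\item For a single length $T$, uniqueness among differentiable rules holds if
$T\le\log_2N+1$, and fails from $T=\log_2N+\log_2\log_2N+O(1)$ onwards
(Propositions 2 and 3).
\item For arbitrary features that may be missing, the nondegenerate classifiers
that pass the test are the normalized multilinear functions of the $L^{(t)}$.
This gives an exact criterion for uniqueness, which logistic features satisfy
(Propositions 4 and 5).
\end{enumerate}
Sections 2, 3, and 4 treat these points in turn. We then conclude, and the
appendix deals with the HMM.

\section{The Naive Bayes as the only law-free classifier}

\subsection{Law-free classifiers}

Products, quotients, and inequalities between vectors of $\R^N$ are taken
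coordinatewise, and $\cdot$ is the scalar product. We write $\one_J$ for the
indicator of a set $J$ of labels, $\one$ for the all-ones vector, and
$\R_+=[0,\infty)$.

Feature $t$ takes values in a set $\Omega_t$. The probability vectors $\pi$ and
$L^{(t)}_b$, $b\in\Omega_t$, are given and have positive entries. For
$S\subseteq\{1,\dots,T\}$, we set
\[
\ell_b=L^{(t)}_b/\pi\quad(b\in\Omega_t),\qquad
\delta(y_S)=\pi\prod_{t\in S}\ell_{y_t}.
\]
Thus $\pi\cdot\ell_b=1$. A finitely supported law $\mu$ on $\Omega_t$ is
\emph{admissible} if
\[
\sum_b\mu(b)\ell_b=\one .
\]
This says that $\mu$ and $L^{(t)}$ give the label the prior $\pi$. It is
\emph{minimal} if, moreover, the vectors $\ell_b$ on its support are linearly
independent. For a law $P$ of $(x,y_{1:T})$, we write $P(y_S)$ for the vector
$(P(x=i,y_S))_i$.

A \emph{classifier} is a family of maps $F_S$ from $\prod_{t\in S}\Omega_t$ to
probability vectors, with one map for each set $S$ of observations that it
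accepts. The Naive Bayes is the classifier for which $F_S(y_S)$ is
$\delta(y_S)$ normalized.

\paragraph{Definition.} A classifier is \emph{law-free} if, for all admissible
$\mu_1,\dots,\mu_T$, there is a law $P$ such that, for all $t$, all accepted
$S$, and all values of the observations,
\begin{equation}
P(y_t)=\mu_t(y_t)L^{(t)}_{y_t},\qquad P(y_S)\in\R_+F_S(y_S).
\label{witness}
\end{equation}
We call $P$ a \emph{witness}.

\medskip
The Naive Bayes is law-free, with witness $\delta(y_{1:T})\prod_t\mu_t(y_t)$.
This is the computation of \cite{source}. Testing only finitely supported laws
makes our uniqueness results stronger.

A feature is \emph{conclusive} if the labels can be partitioned into blocks such
that every $\ell_b$ is constant on each block, and
$\sup_b\sum_{i\in J}L^{(t)}_b(i)=1$ for each block $J$. In the main case the
blocks are singletons, and the condition is just $\sup_bL^{(t)}_b(i)=1$ for all
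$i$. Examples are a nonconstant binary logistic function on $\R$, and a softmax
layer on $\R^d$ with affinely independent weight vectors. Larger blocks will
serve for the HMM. For a conclusive feature, we fix values $e^n_J$ with
\[
\ell_{e^n_J}\longrightarrow\one_J/\pi(J)\qquad(n\to\infty).
\]

\subsection{Sequences of various lengths}

We first build the laws on which a classifier will be tested.

\paragraph{Lemma.} Consider a conclusive feature, and let $V$ be the space of
vectors that are constant on its blocks. Let $a^n_1,\dots,a^n_r$ be values whose
vectors $\ell_{a^n_k}$ converge to a basis of $V$ in which $\one$ has positive
coordinates. Then, for large $n$:
\begin{enumerate}
\item[(a)] these values support a minimal law, whose weights converge to those
coordinates;
\item[(b)] for any fixed value $b$, there is a minimal law carried by
$\{b,a^n_1,\dots,a^n_r\}$ whose mass at $b$ is bounded away from $0$.
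\end{enumerate}

\paragraph{Proof.} For large $n$ the $\ell_{a^n_k}$ form a basis of $V$, and the
coordinates of any fixed vector converge. This gives (a). For (b), write
$\one-\theta\ell_b=\sum_k\alpha^n_k(\theta)\ell_{a^n_k}$. For large $n$, all the
coefficients are positive on an interval $[0,\theta_0]$, with $\theta_0>0$
independent of $n$. They sum to $1-\theta$, so there is a first
$\theta\in(\theta_0,1]$ at which one of them, say $\alpha^n_k$, vanishes. The
$k$-th coordinate of $\ell_b$ is then nonzero, so replacing $a^n_k$ by $b$
gives another basis. The weights $\theta$ and $\alpha^n_j(\theta)$, $j\ne k$,
define the required law. \done

\paragraph{Proposition 1.} Suppose that all features are conclusive. The only
law-free classifier $(F_{1:t})_{t=1,\dots,T}$ is the Naive Bayes. Moreover, when
the $\mu_t$ are minimal, its only witness is the law under which
$y_1,\dots,y_T$ are independent given $x$.

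\paragraph{Proof.} All the laws $\mu_s$ in this proof are minimal. We show by
induction on $t$ that $F_{1:t}$ is the Naive Bayes, and that every witness
satisfies
\begin{equation}
P(y_{1:t})=\delta(y_{1:t})\prod_{s\le t}\mu_s(y_s).
\label{ind}
\end{equation}
For $t=0$, \eqref{ind} says that $x$ has law $\pi$. Assume it for $t-1$.

Call $c=y_{1:t-1}$ a context, and set $f(c,b)=F_{1:t}(c,b)/\delta(c)$ for
$b\in\Omega_t$. Given a witness and a context in the product of the supports,
set
\[
p(c)=\prod_{s<t}\mu_s(c_s)\ell_{c_s},\qquad K_c(b)=P(c,b)/P(c).
\]
The $i$-th coordinates of these vectors are $P(c|x=i)>0$ and $P(b|x=i,c)$. By
\eqref{witness},
\begin{equation}
K_c(b)\in\R_+f(c,b),\qquad \sum_bK_c(b)=\one,
\label{row}
\end{equation}
\begin{equation}
\sum_cp(c)K_c(b)=\mu_t(b)\ell_b .
\label{col}
\end{equation}
Call $c$ \emph{good} if $f(c,b)$ is proportional to $\ell_b$ for all $b$. For a
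good context, \eqref{row} and the minimality of $\mu_t$ give
\begin{equation}
K_c(b)=\mu_t(b)\ell_b .
\label{good}
\end{equation}
It therefore suffices to show that every context is good.

For each $s<t$, fix $a_s\in\Omega_s$ such that $\ell_{a_s}$ is strictly larger
on the block of label $1$ than on the other blocks. We use a second induction,
on the number of indices $s$ with $c_s\ne a_s$. So fix $c$, and assume that all
the other contexts of $C=\prod_{s<t}\{c_s,a_s\}$ are good.

\emph{Step 1: an identity valid for every minimal $\mu_t$.} For $s<t$, the
vector $\one$ has positive coordinates in the basis formed by $\ell_{a_s}$ and
the $\one_J/\pi(J)$ with $1\notin J$. Part (b) of the Lemma gives minimal laws
$\mu^n_s$ carried by $c_s$, $a_s$, and the $e^n_J$ with $1\notin J$, whose mass
at $c_s$ is bounded below. Fix a minimal $\mu_t$, and take a witness for each
$n$. The first coordinate of \eqref{col} reads
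\[
\sum_{c'}p^n(c')_1\,\big[K^n_{c'}(b)_1-\mu_t(b)\ell_b(1)\big]=0 .
\]
The brackets lie in $[-1,1]$, and they vanish on $C\setminus\{c\}$ by
\eqref{good}. The total weight outside $C$ tends to $0$, because
$\ell_{e^n_J}(1)\to0$ when $1\notin J$. The weight of $c$ is bounded below.
Hence $K^n_c(b)_1\to\mu_t(b)\ell_b(1)$.

By the Lemma, every $b$ belongs to the support of some minimal law. It follows
that $f(c,b)_1>0$ for all $b$, and we can define
\[
g(b)=\frac{\ell_b(1)}{f(c,b)_1}\,f(c,b),
\]
which does not depend on any law. By \eqref{row}, $K^n_c(b)\to\mu_t(b)g(b)$.
Summing over $b$,
\begin{equation}
\sum_b\mu_t(b)g(b)=\one\qquad\text{for every minimal }\mu_t.
\label{mean}
\end{equation}

\emph{Step 2: the nearly conclusive values.} Now fix minimal laws $\mu_s$,
$s<t$, with $\mu_s(c_s)>0$. Let $\mu^n_t$ be the minimal law on the values
$e^n_J$ of feature $t$. Then $\mu^n_t(e^n_J)\to\pi(J)$ and
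$\mu^n_t(e^n_J)\ell_{e^n_J}\to\one_J$. Take new witnesses. Since $p(c)$ is fixed
and positive, \eqref{col} shows that $K^n_c(e^n_J)$ tends to $0$ outside $J$.
These vectors sum to $\one$, so $K^n_c(e^n_J)\to\one_J$.

In particular, the vectors $f(c,e^n_J)$ are linearly independent for large $n$.
Both \eqref{row} and \eqref{mean} decompose $\one$ along them, so
$\mu^n_t(e^n_J)g(e^n_J)=K^n_c(e^n_J)$. Therefore
\begin{equation}
g(e^n_J)-\ell_{e^n_J}\longrightarrow0 .
\label{anchor}
\end{equation}

\emph{Step 3: all the values.} Fix $b\in\Omega_t$. Part (b) of the Lemma gives
minimal laws $\nu^n$ carried by $b$ and the $e^n_J$, with $\nu^n(b)$ bounded
below. By \eqref{mean} and admissibility,
$\sum_{b'}\nu^n(b')\,(g(b')-\ell_{b'})=0$. The terms with $b'\ne b$ tend to $0$
by \eqref{anchor}. Thus $g(b)=\ell_b$, and $c$ is good. \done

\medskip
Consequently, for any other classifier there are finitely supported laws
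$p(y_t)$ under which its outputs and the $L^{(t)}$ cannot all be true
posteriors, whatever the dependence between the observations.

\section{A single length: a threshold near $T=\log_2N$}

\subsection{Few observations}

We now drop the intermediate lengths, and look for one formula that combines $T$
arbitrary posteriors. We identify each observation with its vector $\ell$, so
that
\[
\Omega_t=\Omega=\{b\in(0,\infty)^N:\ \pi\cdot b=1\},\qquad \ell_b=b .
\]
A \emph{rule} is a classifier consisting of a single map $F$ on $\Omega^T$. For
$T=2$, Proposition 1 shows that \eqref{nb} is the only law-free rule. For larger
$T$, the answer depends on the number of labels.

An admissible law with at most two atoms gives the masses $\kappa/(1+\kappa)$
and $1/(1+\kappa)$ to two points $\one+v$ and $\one-\kappa v$, where $\kappa>0$
and $\pi\cdot v=0$. We call it a \emph{two-point law}, allowing $v=0$.

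\paragraph{Proposition 2.} If $N\ge2^{T-1}$, the Naive Bayes is the only
differentiable law-free rule. It is enough to require witnesses for two-point
laws.

\paragraph{Proof.} We prove the second statement by induction on $T$. The case
$T=1$ follows from \eqref{witness}. Let $T\ge2$. Taking $\mu_T$ concentrated at
$\one$, the induction hypothesis shows that $F(\cdot,\one)$ is the Naive Bayes.

Fix two-point laws $\mu_s$, $s<T$, with directions $v_s$, and let $A$ be the
product of their supports. Assume for now that the $2^{T-1}$ vectors
$\prod_{s\in S}v_s$, $S\subseteq\{1,\dots,T-1\}$, are linearly independent. This
holds for a dense set of directions. Indeed, it is the nonvanishing of a
polynomial, and it holds if we map the labels onto $\{0,1\}^{T-1}$ and take for
$v_s$ the centered $s$-th bit.

The vectors $\delta(c)/\pi$, $c\in A$, have the same span as these products.
Hence the $F(c,\one)$, $c\in A$, are linearly independent, and so are the
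$F(c,b)$ for $b$ in a neighborhood $U$ of $\one$. For any witness with
$\mu_T(b)>0$, the conditional law $q(\cdot|b)$ of $y_{1:T-1}$ given $y_T=b$
satisfies
\begin{equation}
\sum_{c\in A}q(c|b)F(c,b)=\pi b .
\label{bary}
\end{equation}
For $b\in U$, this linear system determines $q(\cdot|b)$. Its solution is
therefore independent of $\mu_T$ and differentiable in $b$. For $r<T$ and $a$ in
the support of $\mu_r$, define on $U$
\[
g_{r,a}(b)=\sum_{c:\,c_r=a}q(c|b)F(c,b).
\]
Taking $\mu_T$ concentrated at $\one$ gives $g_{r,a}(\one)=\mu_r(a)\pi a$.

Let now $b=\one+v$ be any point of $\Omega$. Take the two-point law $\mu_T$ on
$b$ and $\one-\kappa v$, with $\kappa$ so small that $\one-\kappa v\in U$, and
take a witness, with conditional law $q^\kappa$. The condition on $P(y_r=a)$
reads
\[
\kappa\sum_{c:\,c_r=a}q^\kappa(c|b)F(c,b)+g_{r,a}(\one-\kappa v)
=(1+\kappa)\,g_{r,a}(\one).
\]
Let $q_b$ be a limit point of $q^\kappa(\cdot|b)$ as $\kappa\to0$. It is a law
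on $A$ that satisfies \eqref{bary}, and, for all $r$ and $a$,
\begin{equation}
\sum_{c:\,c_r=a}q_b(c)F(c,b)=g_{r,a}(\one)+Dg_{r,a}(\one)(b-\one).
\label{lin}
\end{equation}
Since $\pi\cdot b=1$, the right side equals $Mb$ for a matrix $M$ independent of
$b$. By \eqref{bary}, $0\le Mb\le\pi b$ on $\Omega$. Letting $b$ tend to each
vertex $\one_{\{j\}}/\pi(j)$ shows that $M$ is diagonal. As
$M\one=\mu_r(a)\pi a$, both sides of \eqref{lin} equal $\mu_r(a)\pi ab$.

Let $F^b(c)$ be $F(c,b)/b$ normalized. We have just shown that
$P(c)=q_b(c)F(c,b)/b$ is a witness for the rule $F^b$ and the laws
$\mu_1,\dots,\mu_{T-1}$. For arbitrary directions $v_s$, approximate them by
directions as above and take a limit point of the weights $q_b$. By continuity
of $F^b$, this gives a witness again. By induction, $F^b$ is the Naive Bayes, so
$F(c,b)$ is proportional to $\delta(c)b$. \done

\subsection{Many observations}

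We use a theorem of Catalisano, Geramita, and Gimigliano
\cite[Theorem 4.1 and Corollary 2.4]{cgg}, in the following form. Consider the
polynomials in $T$ variables that have degree at most one in each variable.
Those that vanish, together with their gradient, at $N$ generic points form a
space of dimension
\[
d(N,T)=\max\{0,\ 2^T-N(T+1)\},
\]
except that $d(3,4)=2$.

\paragraph{Proposition 3.} If $NT\le2^T-2$, there is a law-free rule, different
from the Naive Bayes, which is a ratio of polynomials that are positive on
$\Omega^T$.

\paragraph{Proof.} For $y\in\Omega^T$, write $y^S=\prod_{t\in S}y_t\in\R^N$, and
let $\bar y$ be the product of all the $y_t$. For real unknowns $\gamma_S$,
$S\subseteq\{1,\dots,T\}$, consider the $NT$ scalar equations
\begin{equation}
\sum_{S\not\ni r}\gamma_S\,y^S=0\qquad(r=1,\dots,T),
\label{crit}
\end{equation}
and set $\psi=-\sum_S\gamma_Sy^S/\bar y$.

\emph{Step 1: a solution with $\psi\notin\R\one$.} Let
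$Q(\zeta)=\sum_S\gamma_S\prod_{t\notin S}\zeta_t$ and
$\zeta^i=(1/y_t(i))_{t}$. Equations \eqref{crit} say that
$\zeta^1,\dots,\zeta^N$ are critical points of $Q$, and we have
$\psi(i)=-Q(\zeta^i)$. Up to a rescaling of each variable, the $\zeta^i$ are
arbitrary points with positive coordinates. The quoted theorem thus applies for
generic $y$, and the solutions with $\psi\in\R\one$ form a space of dimension
$1+d(N,T)$. The space of all solutions has dimension at least $2^T-NT$. This
number exceeds $1+d(N,T)$, because $N\ge2$ and $2^T-NT\ge2$; in the exceptional
case, the comparison is $4>3$.

Choose such a generic point $y^0$, at which the system \eqref{crit} also has its
maximal rank. By Cramer's rule, each solution at $y^0$ extends to a solution
$\gamma_S(y)$ that is polynomial on $\Omega^T$. Take one with
$\psi(y^0)\notin\R\one$, and multiply it by $\prod_{t,i}y_t(i)$, so that $\psi$
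is polynomial too. All these functions are bounded. Fix $\varepsilon>0$ with
$\varepsilon\|\psi\|_\infty<1$ and
$\varepsilon\sum_S\|\gamma_S\|_\infty\le1/3$, and let $F(y)$ be the
normalization of
\[
\delta(y)\,(\one+\varepsilon\psi(y)).
\]
This rule differs from the Naive Bayes at $y^0$.

\emph{Step 2: the witnesses.} Given admissible laws, let $\E$ be the expectation
under their product. For a real function $h$, set
$\Gamma h=\sum_S\E[h\gamma_S\,|\,y_S]$. The operator $\varepsilon\Gamma$ has
norm at most $1/3$ for the supremum norm, so the equation
$h=1+\varepsilon\Gamma h$ has a solution with $h\ge1/2$. Define
\[
P(y)=h(y)\,\delta(y)\,(\one+\varepsilon\psi(y))\prod_t\mu_t(y_t).
\]
This is a positive multiple of $F(y)$, and it remains to check the marginals.
Let $u$ be a real function of $y_r$. By admissibility, $\E[u\bar y\,|\,y_S]$
equals $uy^S$ if $r\in S$, and $\E[uy_r]\,y^S$ otherwise. Using \eqref{crit}
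twice,
\[
\E[u\bar y\,\Gamma h]
=\E\Big[hu\sum_{S\ni r}\gamma_Sy^S\Big]
=\E\Big[hu\sum_{S}\gamma_Sy^S\Big]
=-\E[u\bar y\,h\psi].
\]
Consequently
\[
\sum_yu(y_r)P(y)
=\pi\,\E[u\bar y]+\varepsilon\pi\big(\E[u\bar y\,\Gamma h]+\E[u\bar y\,h\psi]\big)
=\pi\,\E[uy_r].
\]
Thus $P$ is a probability law satisfying \eqref{witness}. \done

\medskip
The smallest case, $N=2$ and $T=3$, is explicit. Let $z_t$ be the affine
function of $\zeta_t$ equal to $1$ at $\zeta^1$ and to $-1$ at $\zeta^2$, and
let $D=\prod_t(y_t(1)-y_t(2))$. Then $Q=D\,(z_1z_2z_3-z_1-z_2-z_3-2)/4$ has
polynomial coefficients, solves \eqref{crit}, and gives $\psi=(D,0)$. So, for
small $\varepsilon$, multiplying the Naive Bayes odds by
\[
1+\varepsilon\prod_{t=1}^3\big(L^{(t)}_{y_t}(1)-\pi(1)\big)
\]
gives a law-free rule. By Proposition 1, no choice of $F_{1:2}$ completes it
into a law-free classifier for all three lengths.

\section{Arbitrary features and the Logistic Regression}

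\subsection{The law-free classifiers are multilinear}

We return to general sets $\Omega_t$, and we no longer suppose the features
conclusive. We only assume that each value is possible, that is, lies in the
support of some admissible law. The minimal laws on a finite set are the
vertices of the polytope of admissible laws on that set. Hence every admissible
law is a mixture of minimal ones, and each value lies in the support of a
minimal law.

In this section, classifiers accept every nonempty $S$, so that any feature may
be missing, as in \cite{khosravi}. A classifier is \emph{nondegenerate} if, for
all $t\in S$, all $c=y_{S\setminus t}$, and all minimal $\mu_t$, the vectors
$F_S(c,b)$, for $b$ in the support of $\mu_t$, are linearly independent. For
$N=2$, this means that replacing a value that favors one label by a value that
favors the other always changes the output. The Naive Bayes is nondegenerate.

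For a multilinear map $m:(\R^N)^T\to\R^N$, let $m_S(y_S)$ be its value with
$\ell_{y_t}$ in the arguments $t\in S$ and $\one$ in the others.

\paragraph{Proposition 4.} A nondegenerate classifier is law-free if and only if
there is a multilinear map $m$ such that, for all $t$, $S$, and $y$,
\[
m_{\{t\}}(y_t)=L^{(t)}_{y_t},\qquad m_S(y_S)\in\R_+F_S(y_S).
\]

\paragraph{Proof.} Given $m$, set $P(y)=m_{1:T}(y)\prod_t\mu_t(y_t)$. By
multilinearity, $P(y_S)=m_S(y_S)\prod_{t\in S}\mu_t(y_t)$, so $P$ is a witness.

Conversely, take minimal laws and a witness $P$. On the product of the supports,
set
\[
G_S(y_S)=P(y_S)\Big/\prod_{t\in S}\mu_t(y_t)\ \in\R_+F_S(y_S),
\qquad G_\emptyset=\pi .
\]
For $t\in S$ and $c=y_{S\setminus t}$, we have
\begin{equation}
\sum_b\mu_t(b)G_S(c,b)=G_{S\setminus t}(c).
\label{tower}
\end{equation}
We claim that $G_S(y_S)$ depends neither on the laws nor on the witness. For
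$|S|=1$, this is \eqref{witness}. Let $|S|\ge2$, and assume the claim for
smaller sets. By nondegeneracy, \eqref{tower} determines $G_S(y_S)$ from $y_S$
and $\mu_t$ alone. For another index $s\in S$, it is likewise determined by
$y_S$ and $\mu_s$ alone. As $\mu_s$ and $\mu_t$ can be chosen separately, the
claim follows.

Thus $G_S$ is defined everywhere, and by mixing, \eqref{tower} holds for every
admissible $\mu_t$. We conclude by a linearity argument of the kind used in
\cite{gs}. Let $\sum_b\nu(b)\ell_b=0$ be a finite linear relation in feature
$t$, and let $\mu$ be admissible and positive on the support of $\nu$. Then
$\mu+\varepsilon\nu$ is admissible for small $\varepsilon$, so
$\sum_b\nu(b)G_{1:T}(c,b)=0$. Hence $G_{1:T}$ respects the linear relations in
each argument, and extends to a multilinear map $m$. Finally, \eqref{tower}
gives $G_S=m_S$. \done

\medskip
Nondegeneracy cannot be dropped here. Take $N=T=2$, a uniform prior,
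$L^{(1)}(1)\in\{0.1,0.2,0.9\}$, and $L^{(2)}(1)\in\{0.4,0.6\}$. The classifier
with $F_{\{t\}}=L^{(t)}$ and $F_{1:2}(a,b)=L^{(1)}_a$ is law-free. Indeed, for a
minimal $\mu_1$, draw $b$ uniformly, then $a$ in the support of $\mu_1$ so that
$L^{(1)}_a$ has conditional mean $L^{(2)}_b$, and then $x$ from $L^{(1)}_a$. For
other $\mu_1$, mix these witnesses. If $m$ existed, the linear map
$m(\cdot,\ell_b)$ would preserve three distinct lines of $\R^2$, so it would be
scalar. This contradicts $m(\one,\ell_b)=L^{(2)}_b$.

\subsection{When the Naive Bayes is the only one}

Call label $i$ \emph{loose} for feature $t$ if, for some $u\in\R^N$, the
function $b\mapsto(u\cdot\ell_b)/\ell_b(i)$ is bounded and nonconstant on
$\Omega_t$.

\paragraph{Proposition 5.} The Naive Bayes is the only nondegenerate law-free
classifier if and only if no label is loose for two different features.

\paragraph{Proof.} Suppose that no label is loose twice, and take $m$ from
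Proposition 4. Fix $i$ and $S$ with $|S|\ge2$, and choose $t\in S$ for which $i$
is not loose. Fix $c=y_{S\setminus t}$ and admissible laws with $\mu_s(c_s)>0$.
Averaging $m_S(\cdot,b)\ge0$ under these laws gives $L^{(t)}_b$, so
\[
0\le m_S(c,b)_i\prod_{s\in S\setminus t}\mu_s(c_s)\le\pi(i)\ell_b(i).
\]
Since $m_S(c,b)_i$ is linear in $\ell_b$, the ratio $m_S(c,b)_i/\ell_b(i)$ must
be constant in $b$. Averaging over $b$ shows that the constant is
$m_{S\setminus t}(c)_i$. By induction on $|S|$, we get $m_S(y_S)=\delta(y_S)$.

Conversely, let $i$ be loose for $s\ne t$, with vectors $u_s,u_t$ and
corresponding bounded functions $g_s,g_t$. Subtracting multiples of
$\one_{\{i\}}$ only shifts these functions, so we may assume
$u_s\cdot\one=u_t\cdot\one=0$. Set
\[
m(\ell_1,\dots,\ell_T)=\pi\prod_r\ell_r
+\varepsilon\,\pi(i)\,(u_s\cdot\ell_s)(u_t\cdot\ell_t)
\prod_{r\ne s,t}\ell_r(i)\ \one_{\{i\}} .
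\]
Then $m_S=\delta$, unless $S$ contains both $s$ and $t$, in which case the
$i$-th coordinate is multiplied by $1+\varepsilon g_s(y_s)g_t(y_t)$. For small
$\varepsilon>0$, normalizing $m_S$ gives a law-free classifier other than the
Naive Bayes.

To check nondegeneracy, view $m_S$ as a linear function of one of its arguments.
Its matrix is positive diagonal, except in the arguments $s$ and $t$ when both
belong to $S$. In argument $t$, it is a positive diagonal matrix times
$I+\varepsilon g_s(y_s)\one_{\{i\}}u_t^{\top}$, and similarly in argument $s$.
Since $g_s$ and $g_t$ are bounded, all these matrices are invertible for small
$\varepsilon$. \done

\medskip
Consider the features of \cite[Proposition 2]{source}: $\Omega_t=\R$, and
$L^{(t)}_y(i)$ is proportional to $\exp(a^{(t)}_iy+c^{(t)}_i)$. Then
$(u\cdot\ell_y)/\ell_y(i)$ is a linear combination of real exponentials, which
is bounded on $\R$ only if it is constant. So no label is loose, although the
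feature is not conclusive when it has three distinct slopes. For any prior under
which all values are possible, the only nondegenerate law-free classifier is
therefore the Logistic Regression with weights $a^{(t)}_i$, $t\in S$, and
intercepts
\[
(1-|S|)\log\pi(i)+\sum_{t\in S}c^{(t)}_i .
\]
In contrast, if $\Omega_t$ is finite and $L^{(t)}$ is not constant, every label
is loose for feature $t$. Two such features always allow other law-free
classifiers.

\section{Conclusion}

The cancellation that makes the Naive Bayes discriminative also characterizes
it. With conclusive features and sequences of various lengths, a classifier that
is compatible with all laws of the individual observations must be the Naive
Bayes. Propositions 3 and 5 show that neither of these two hypotheses can be
omitted.

For a single length, we have located the threshold for differentiable rules at
$T=(1+o(1))\log_2N$. We have not settled the range
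$(2^T-2)/T<N<2^{T-1}$, whose first case is $N=T=3$. It would also be useful to
know whether differentiability is needed in Proposition 2 when $T\ge3$.

\begin{thebibliography}{99}
\bibitem{source} E. Azeraf, E. Monfrini, and W. Pieczynski. Using the Naive
Bayes as a discriminative classifier. arXiv preprint, December 2020.
\bibitem{efb} E. Azeraf, E. Monfrini, E. Vignon, and W. Pieczynski. Hidden
Markov chains, Entropic Forward-Backward, and part-of-speech tagging. arXiv
preprint, 2020.
\bibitem{deriving} E. Azeraf, E. Monfrini, and W. Pieczynski. Deriving
discriminative classifiers from generative models. arXiv:2201.00844, 2022.
\bibitem{bordley} R. F. Bordley. A multiplicative formula for aggregating
probability assessments. \emph{Management Science}, 28:1137--1148, 1982.
\bibitem{gs} C. Genest and M. J. Schervish. Modeling expert judgments for
Bayesian updating. \emph{Annals of Statistics}, 13:1198--1212, 1985.
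\bibitem{ddm} A. P. Dawid, M. H. DeGroot, and J. Mortera. Coherent combination
of experts' opinions. \emph{Test}, 4:263--313, 1995.
\bibitem{genest} C. Genest. A characterization theorem for externally Bayesian
groups. \emph{Annals of Statistics}, 12:1100--1105, 1984.
\bibitem{dietrich} F. Dietrich. A theory of Bayesian groups. MPRA Paper 75363,
2016.
\bibitem{tammet} T. Tammet, P. J\"arv, and D. Draheim. Every pooling rule has
its world: matching probability combination rules to situations and stakes.
arXiv:2608.11275, 2026.
\bibitem{cgg} M. V. Catalisano, A. V. Geramita, and A. Gimigliano. Secant
varieties of $\mathbb{P}^1\times\dots\times\mathbb{P}^1$ ($n$-times) are not
defective for $n\ge5$. \emph{Journal of Algebraic Geometry}, 20:295--327, 2011.
arXiv:0809.1701.
\bibitem{khosravi} P. Khosravi, Y. Liang, Y. Choi, and G. Van den Broeck. What
to expect of classifiers? Reasoning about logistic regression with missing
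features. In \emph{IJCAI}, 2019.
\end{thebibliography}

\section*{Appendix: the Entropic Forward-Backward algorithm}

Let $x_{1:T}$ be a finite Markov chain with transition probabilities $a_i(j)$
and positive marginals $p(x_t)$. Let $L^{(t)}_y(j)=p(x_t=j|y_t=y)$ be positive,
with $\sup_yL^{(t)}_y(j)=1$ for all $t$ and $j$. Take as label the whole path,
among the paths of positive probability. Suppose that each observation, taken
alone, informs on the path only through its own state:
\[
p(x_{1:T}|y_t)=p(x_{1:T}|x_t)\,L^{(t)}_{y_t}(x_t).
\]
Nothing is assumed about the joint behavior of the observations.

Here $\ell_{y_t}(x_{1:T})=L^{(t)}_{y_t}(x_t)/p(x_t)$, so feature $t$ is
conclusive, with blocks $\{x_t=j\}$. By Proposition 1, there is exactly one
law-free way of giving the posterior of the path after each observation. Its
final output is proportional to
\[
p(x_{1:T})\prod_{t=1}^T\frac{L^{(t)}_{y_t}(x_t)}{p(x_t)}
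=L^{(1)}_{y_1}(x_1)\prod_{t=2}^T
a_{x_{t-1}}(x_t)\frac{L^{(t)}_{y_t}(x_t)}{p(x_t)} .
\]
Summing the factors up to time $t$ over $x_{1:t-1}$ gives the entropic forward
quantity $\alpha^E_t(x_t)$ of \cite{efb,source}. Summing the remaining factors
over $x_{t+1:T}$ gives the backward quantity $\beta^E_t(x_t)$. The Entropic
Forward-Backward algorithm thus computes the marginals of the only law-free
classifier for this problem.

\end{document}
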